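# The Price of Hidden Underlying Experts in Adversarial Bandits with Multiple Plays

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study adversarial semi-bandits with $K$ arms, $m$ plays and expert advice, where every expert is a sum of $m$ out of $r$ underlying experts. The Exp4.MP algorithm of Vural, Gokcesu, Gokcesu and Kozat first finds the underlying experts and then attains $\tilde O(\sqrt{mKT})$ regret, which saves a factor of up to $\sqrt m$ over earlier methods. We determine how much of this guarantee survives when the learner sees only the advice. For $K\ge 2m$ and $r\ge 10m$, the minimax regret becomes $\tilde\Theta(m\sqrt{rT})$, so its dependence on $r$ is polynomial instead of logarithmic. If the experts are pairwise distinct and $r\ge K$, it is $\tilde\Theta(\sqrt{m(K+m^2)T})$. Hence the decomposition is unnecessary when $m\le\sqrt K$, while the whole $\sqrt m$ saving is lost when $K=O(m)$. This loss persists for deterministic experts whose advice is linear in at most $r$ features known before the game. Our lower bounds use oblivious adversaries and need no computational assumption.

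## I. Introduction

### A. Preliminaries

In the multi-armed bandit problem with multiple plays (MAB-MP), a learner selects $m$ of $K$ arms in each of $T$ rounds and observes the gains of the selected arms. In the version with expert advice, it competes with the best of $N$ experts. Kale et al. [2] obtained $O(\sqrt{mKT\ln N})$ regret in this setting. Natural expert classes have $\ln N$ of order $m$, and this bound then exceeds the $\sqrt{mKT}$ rate of the problem without experts by a factor of $\sqrt m$.

Vural et al. [1] remove this factor by writing each expert as a sum of $m$ out of $r$ *underlying experts* ($r$ is their $N_r$). Their algorithm, Exp4.MP, receives the advice in its line 4 and finds the underlying experts in its line 5. Its regret bound has $\ln r$ in place of $\ln N$. In both applications in [1], the decomposition is derived before the game, so line 5 is never executed. Those applications are not affected by our results.

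For a general expert class, the decomposition has to come from the advice itself. We therefore ask what regret is possible when a small decomposition is promised to exist but is not revealed.

### B. Prior Art and Comparison

Without experts, the minimax regret is of order $\sqrt{mKT}$ for $m\le K/2$ [3], [4]. With $r$ underlying experts, [1] gives an $O(\sqrt{mKT\ln(r/\delta)})$ bound with probability $1-\delta$ and an $\Omega(\sqrt{mKT\ln r/\ln K})$ lower bound. That lower bound uses a decomposition known to the learner, so it does not measure the cost of line 5.

The closest work on hidden structure is by Gofer et al. [5]. They show that if the experts fall into $r$ unknown groups of identical experts, the full-information regret is $\Theta(\sqrt{rT})$. Using $m$ underlying experts for each group turns their construction into an $\Omega(\sqrt{mrT})$ bound for our problem. We improve this by a factor of $\sqrt m$, up to at most a logarithm, and show that the improved bound is tight up to logarithms.

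Hazan et al. [6] and Koren and Livni [7] study full-information losses that lie in an unknown $r$-dimensional subspace. There the regret is $\tilde\Theta(\sqrt{rT})$ whether or not the subspace is known. Underlying experts behave differently. We show that hiding the decomposition costs a polynomial factor even when a subspace of dimension at most $r$ containing the advice is known.

Our proofs use several existing ideas. The reduction to a binary tree is due to Ben-David et al. [8]. Labelling prefixes at random is familiar from tree codes [9], and splitting a threshold by scales is familiar from continual counting [10]. The new ingredients are two exact decompositions of the advice along each path of the tree.

Our upper bounds serve to show that the lower bounds are tight. They combine exponential weights with negatively correlated sampling, whose effect on the variance was exploited by Wen [11], with implicit exploration [12], and with log-concavity, as used for linear bandits in [13].

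### C. Contributions

- We construct deterministic, pairwise distinct experts with known linear features and $r=\mathrm{poly}(m)$, on which every algorithm has $\Omega(m\sqrt{T\ln N})$ regret with $\ln N=\Theta(m\ln r)$. For $K=O(m)$, the bound of [2] therefore cannot be improved by more than a constant factor.
- We prove a $\tilde\Omega(m\sqrt{rT})$ lower bound for every $r\ge10m$.
- We match these bounds up to logarithmic factors, which gives the last two rows of Table I. For distinct experts with $K\le m^2\le r$, our bounds match up to a constant.

**Table I.** Minimax regret for $2m\le K\le r\le T$ and $r\ge 10m$. Throughout, a tilde hides powers of $\ln(KrT)$, but never $\ln N$.

| Decomposition | Experts | Minimax regret |
|---|---|---|
| given | arbitrary | $\tilde\Theta(\sqrt{mKT})$ [1], [4] |
| hidden | pairwise distinct | $\tilde\Theta(\sqrt{m(K+m^2)T})$ |
| hidden | arbitrary | $\tilde\Theta(m\sqrt{rT})$ |

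### D. Organization of the Paper

Section II defines the problem. Section III proves the lower bounds. Section IV gives the upper bounds and the resulting minimax rates, and Section V concludes. The appendices contain the standard tools we use and the remaining proofs.

## II. Problem Description

We write $[n]=\{1,\dots,n\}$ and $\mathcal P=\{p\in[0,1]^K:\sum_jp_j=m\}$. An *instance* consists of gains $x(t)\in[0,1]^K$ and advice vectors $\xi^k(t)\in\mathcal P$, for $t\in[T]$ and $k\in[N]$. It is fixed before the game.

In round $t$, the learner sees $\xi^1(t),\dots,\xi^N(t)$, selects a set $U(t)$ of $m$ arms, and observes $x_j(t)$ for $j\in U(t)$. It may select any $m$ arms. Its regret is
$$R(T)=\max_{k\in[N]}\sum_{t=1}^T\xi^k(t)\cdot x(t)-\sum_{t=1}^T\sum_{j\in U(t)}x_j(t).$$

An instance is *$r$-decomposable* if there are $m$-element sets $A_1,\dots,A_N\subseteq[r]$ and probability vectors $\zeta^1(t),\dots,\zeta^r(t)$ on the arms such that
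$$\xi^k(t)=\sum_{i\in A_k}\zeta^i(t)\qquad\text{for all }k\text{ and }t.\tag{1}$$
The normalization of $\zeta^i(t)$ is the one used in the analysis of [1]. The learner knows $K,m,N,r,T$, but it is told neither the $A_k$ nor the $\zeta^i(t)$.

The experts are *distinct* if no two of them have the same advice sequence. In that case $N\le\binom rm$. We write $\mathcal R$ for the minimax expected regret over all $r$-decomposable instances with any number of experts. We write $\mathcal R_{\ne}$ for the same quantity with distinct experts. Finally, we set
$$\kappa=\min\{K,r\},\qquad \Lambda=\frac{\ln r}{\ln(r/m)}.$$
We have $\Lambda\le1+\ln m$ for $r\ge10m$, and $\Lambda\le2$ for $r\ge m^2$.

**Remark II.1.** If the $A_k$ are given before the game and the $\zeta^i(t)$ are given in round $t$, then one can achieve
$$\mathbb E R(T)\le\sqrt{2mKT\ln(r/m)}.\tag{2}$$
This is the rate of [1], and it has a short derivation. Run entropic mirror descent on $\mathrm{conv}\{\mathbf 1_{A_k}\}$. Play the iterate $w$ with marginals $p=\sum_iw_i\zeta^i(t)\in\mathcal P$. Give coordinate $i$ the loss $\zeta^i(t)\cdot\hat\ell$, where $\hat\ell_j=(1-x_j(t))\mathbf 1\{j\in U(t)\}/p_j$. By Jensen's inequality, $\sum_iw_i(\zeta^i(t)\cdot\hat\ell)^2\le\sum_jp_j\hat\ell_j^2$, which has expectation at most $K$. The standard analysis [3] then bounds the regret by $m\ln(r/m)/\eta+\eta KT/2$, and optimizing the learning rate $\eta$ gives (2).

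A learner that sees the whole advice sequence in advance can choose a decomposition and also achieve (2). The losses proved below are thus caused by the advice arriving online.

## III. Lower Bounds with Hidden Underlying Experts

In this section, $K\ge2m$. We name $2m$ of the arms $(j,+)$ and $(j,-)$, and call $j\in[m]$ their *row*. We identify the signs $\pm$ with $\pm1$. The *tilt* of $p\in\mathcal P$ is
$$\tau(p)=\frac1m\sum_{j=1}^m\big(p_{(j,+)}-p_{(j,-)}\big)\in[-1,1].$$

Both of our constructions use the following random gains. Let $n\ge1$, $T\ge2n$ and $T_0=\lfloor T/(2n)\rfloor$. The first $T-nT_0\ge n$ rounds form the *preamble*, in which all gains are $1/2$. The remaining rounds form $n$ *phases* of length $T_0$. In each round $t$ of a phase, we draw an independent uniform sign $\sigma_t$. The arms $(j,\sigma_t)$ have gain $1$, the arms $(j,-\sigma_t)$ have gain $0$, and any other arms have gain $1/2$. Thus
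$$p\cdot x(t)=\frac m2\big(1+\sigma_t\tau(p)\big)\qquad\text{for all }p\in\mathcal P.\tag{3}$$

Let $S_s$ be the sum of the $\sigma_t$ in phase $s$. Let $\omega_s$ be its sign, with $\omega_s=+$ if $S_s=0$. We index $N=2^n$ experts by the strings $k\in\{-,+\}^n$ and write $k_{<s}=(k_1,\dots,k_{s-1})$.

The next lemma is the argument of [8] in our setting.

**Lemma III.1.** *Let $\lambda\in(0,1]$. Suppose that the advice in the preamble is fixed and that the advice in phase $s$ depends only on $\omega_{<s}$. Suppose also that each expert with $k_{<s}=\omega_{<s}$ has tilt $\lambda k_s$ in phase $s$. Then for every algorithm, some realization of the signs gives*
$$\mathbb E R(T)\ge\tfrac17\lambda m\sqrt{nT}.$$
*Moreover, some realization gives $R(T)\ge\frac1{14}\lambda m\sqrt{nT}$ with probability at least $1-98/(\lambda^2n)$.*

*Proof.* Comparing with the expert $k=\omega$ and using (3), we get
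$$R(T)\ge X:=\frac m2\Big(\lambda\sum_{s=1}^n|S_s|-\sum_t\sigma_t\,\tau(\mathbf 1_{U(t)})\Big),$$
where $t$ ranges over the rounds of the phases. Everything the learner sees before choosing $U(t)$ is determined by the earlier signs and its own randomness. Hence the second sum is a martingale with mean zero and variance at most $nT_0$.

Since $\mathbb ES_s^2=T_0$ and $\mathbb ES_s^4\le3T_0^2$, Hölder's inequality gives $\mathbb E|S_s|\ge\sqrt{T_0/3}$. As $T_0\ge T/(4n)$,
$$\mathbb EX\ge\frac{\lambda m\sqrt{nT}}{4\sqrt3}\ge\frac{\lambda m\sqrt{nT}}7.$$

The first sum also has variance at most $nT_0\le T/2$, so $\mathrm{Var}\,X\le m^2T/2$. Chebyshev's inequality gives $\Pr[X<\lambda m\sqrt{nT}/14]\le98/(\lambda^2n)$. Both claims follow by averaging over the signs. ∎

It remains to design advice that satisfies the lemma and has a small decomposition for every $\omega$. The decomposition may depend on all of $\omega$, since the learner never sees it.

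### A. Deterministic Experts with Known Features

**Theorem III.2.** *Let $a,m\ge1$ be integers, and let $n=am$, $N=2^n$, $T\ge2n$ and $r\ge4^{a+1}a^4m^7$. There is a fixed matrix $\Phi\in\{0,1\}^{N\times d}$ with $d\le r$ such that every algorithm, even one that knows $\Phi$, has*
$$\mathbb ER(T)\ge\tfrac17\,m\sqrt{T\log_2N}$$
*on some $r$-decomposable instance with the following properties.*

1. *All $\xi^k(t)$ and all $\zeta^i(t)$ have entries in $\{0,1\}$.*
2. *Any two experts give different advice in one of the first $a$ rounds.*
3. *For every round $t$ and arm $j$, the vector $(\xi^k_j(t))_{k\in[N]}$ lies in the column span of $\Phi$.*

For example, take $a=1$, $K=2m$ and $r=16m^7$. The regret is at least $m^{3/2}\sqrt T/7$. If the decomposition is revealed, it drops to $O(m\sqrt{T\ln(2m)})$ by (2).

The proof hashes the prefixes of the strings, which keeps the number of features small. The hash collisions create an irregular pattern in the advice. The next two lemmas show that each expert has few collisions, and that its $m$ underlying experts can carry at most one collision each.

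Given maps $h_1,\dots,h_m$ from sign strings of length less than $n$ to $[q]$, a *collision* of $k,k'\in\{-,+\}^n$ is a pair $(s,j)\in[n]\times[m]$ with $k_{<s}\ne k'_{<s}$ and $h_j(k_{<s})=h_j(k'_{<s})$.

**Lemma III.3.** *If $n=am$ and $q=3n4^a$, the maps can be chosen so that every pair $k,k'$ has fewer than $m$ collisions.*

A *walk* is a map $\pi:[n]\to[m]$ that changes its value at most twice. It *visits* the cells $(s,\pi(s))$.

**Lemma III.4.** *Suppose that at most $m$ cells of $[n]\times[m]$ are marked. Then there are $m$ walks such that each cell is visited by exactly one walk, and each walk visits at most one marked cell.*

*Proofs.* See Appendix B. ∎

*Proof of Theorem III.2.* Fix the maps of Lemma III.3.

*Advice.* Each expert chooses one arm in each row $j$.

- In round $t\le a$, expert $k$ chooses $(j,k_{(t-1)m+j})$.
- In the rest of the preamble, it chooses $(j,-)$.
- In phase $s$, it chooses $(j,+)$ if $k_s=+$ and $h_j(k_{<s})=h_j(\omega_{<s})$. Otherwise it chooses $(j,-)$.

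The first $a$ rounds spell out $k$, which gives property 2. If $k_{<s}=\omega_{<s}$, then expert $k$ chooses $(j,k_s)$ in every row during phase $s$. So Lemma III.1 applies with $\lambda=1$ and gives the regret bound.

*Features.* The columns of $\Phi$ are the constant vector $1$ and the vectors
$$\phi_{s,j,e}(k)=\mathbf 1\{k_s=+,\ h_j(k_{<s})=e\},\qquad (s,j,e)\in[n]\times[m]\times[q].$$
They do not depend on $\omega$, and $d=nmq+1=3\cdot4^aa^2m^3+1\le r$. In phase $s$, the advice for arm $(j,+)$ is $\phi_{s,j,h_j(\omega_{<s})}$. In the preamble, it is either zero or $\mathbf 1\{k_s=+\}=\sum_e\phi_{s,1,e}(k)$ for some $s$. The advice for $(j,-)$ is one minus that for $(j,+)$, and all other arms get zero. This gives property 3.

*Underlying experts.* Fix $\omega$. For $u\in\{0,\dots,n\}$, define
$$\chi_u(s)=\begin{cases}\omega_s&\text{if }s\le u,\\-\omega_s&\text{if }s=u+1,\\-1&\text{if }s\ge u+2.\end{cases}$$
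We create one underlying expert for each tuple $(u,\pi,s_0,y)$, where $u,s_0\in\{0,\dots,n\}$, $\pi$ is a walk, and $y\in\{-,+\}^a$. It chooses a single arm in each round.

- In round $t\le a$, it chooses $(\pi(1),y_t)$.
- In the rest of the preamble, it chooses $(\pi(1),-)$.
- In phase $s$, it chooses $(\pi(s),+)$ if $s=s_0$, and $(\pi(s),\chi_u(s))$ otherwise.

A walk is determined by three rows and two breakpoints. The number of tuples is therefore at most
$$(n+1)^2\cdot m^3n^2\cdot2^a\le2^{a+2}a^4m^7\le r.$$

*Decomposition.* Fix an expert $k$, and let $u$ be the length of the longest common prefix of $k$ and $\omega$. Mark the cell $(s,j)$ if $s\ge u+2$ and expert $k$ chooses $(j,+)$ in phase $s$. In every unmarked cell $(s,j)$, the expert chooses $(j,\chi_u(s))$. Every marked cell is a collision of $k$ and $\omega$, so fewer than $m$ cells are marked.

Take the $m$ walks of Lemma III.4. For each of these walks $\pi$, let $s_0$ be the phase of the marked cell it visits, or $0$ if there is none. Let $y_t=k_{(t-1)m+\pi(1)}$, and put $(u,\pi,s_0,y)$ into $A_k$. These $m$ tuples are different because the walks start in different rows. In each round, they occupy every row exactly once, with the sign that expert $k$ chooses in that row. This proves (1) and property 1. ∎

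**Remark III.1.** For $r\ge(2m)^8$, we may take $a=\max\{1,\lfloor(\log_2r)/32\rfloor\}$. This follows from $4^{a+1}a^4\le2^7\cdot16^a$ and $2^7m^7\le r^{7/8}$. Then $\log_2N\ge(m\log_2r)/64$, which is within a constant factor of the largest value possible for distinct experts. For $K\le m^2$, Theorem IV.1 below achieves $2m\sqrt{T\ln N}$ while ignoring both the decomposition and $\Phi$. In this range, the promise of a decomposition and the features together improve the worst-case regret by at most a constant factor.

**Remark III.2.** The theorem also limits line 5 of Exp4.MP directly. Consider a procedure that fixes sets $A_k\subseteq[r']$ before the game and outputs vectors $\zeta^i(t)$ satisfying (1) after seeing the advice of round $t$. Suppose it succeeds on all the instances above with $K=2m$. Then (2) gives $2m\sqrt{T\ln(r'/m)}\ge m\sqrt{nT}/7$, so $r'\ge me^{n/196}$. With the parameters of Remark III.1, the procedure needs $r^{\Omega(m)}$ underlying experts, although $r$ suffice in hindsight.

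### B. The Dependence on the Number of Underlying Experts

The next theorem covers all $r\ge10m$. It spends only a constant number of underlying experts per phase, whereas copying each group of [5] spends $m$ per phase.

**Theorem III.5.** *Let $r\ge10m$, and let $n$ be an integer with $1\le n\le\min\{r/10,T/2\}$. For every algorithm, there is an $r$-decomposable instance with $N=2^n$ experts on which*
$$\mathbb ER(T)\ge\frac{m\sqrt{nT}}{112\,\Lambda}.$$
*If $n\le\lfloor m/2\rfloor\log_2\lfloor r/(4m)\rfloor$, the experts can be chosen distinct.*

With so few underlying experts, the sets $A_k$ must overlap heavily. The following lemma uses a Hadamard matrix to cancel the effect of the overlaps exactly.

**Lemma III.6.** *Let $b\ge2$ and $L\ge1$ be integers, and let $g\le b^{L-1}$ be a power of two. There are a set $E$ with $|E|\le2bgL+5n$, subsets $F_0,\dots,F_n\subseteq E$ of size $gL$, and maps $z_0,\dots,z_n:E\to\{-1,0,1\}$ such that*
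$$\sum_{i\in F_u}z_v(i)=\begin{cases}g&\text{if }u\ge v,\\-g&\text{if }u<v.\end{cases}$$

*Proof.* See Appendix B. ∎

*Proof of Theorem III.5.*

*Parameters.* Let $b=\lfloor r/(4m)\rfloor\ge2$, $m'=\lceil m/2\rceil$ and $L=1+\lceil\log_bm'\rceil$. Then $L\le m'$, since $m'\le2^{m'-1}$. Let $g$ be the largest power of two with $g\le m'/L$. Then $g\le b^{L-1}$, and we set $\lambda=g/m\ge1/(4L)$. Since $r/m<4(b+1)\le b^4$,
$$L\le2+\frac{4\ln m}{\ln(r/m)}\le4\Lambda,\qquad\text{and so}\qquad\lambda\ge\frac1{16\Lambda}.$$

Let $m_0=m-gL\ge\lfloor m/2\rfloor$. Give each expert $k$ a fixed word $w(k)\in[b]^{m_0}$. Under the last condition of the theorem we have $2^n\le b^{m_0}$, and we then choose these words distinct.

*Advice.* In the preamble, expert $k$ puts mass $w_j(k)/b$ on $(j,+)$ and $1-w_j(k)/b$ on $(j,-)$ for each $j\le m_0$. It puts mass $1$ on $(j,+)$ for each $j>m_0$. Distinct words therefore give distinct experts.

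Order the sign strings lexicographically, with $-$ before $+$. The *pivot* of phase $s$ is the string $P_s=(\omega_{<s},+,-,\dots,-)$. Let $f_s(k)=1$ if $k\succeq P_s$, and $f_s(k)=-1$ otherwise. In phase $s$, expert $k$ puts mass $(1\pm\lambda f_s(k))/2$ on each arm $(j,\pm)$.

This advice depends only on $\omega_{<s}$, and its tilt is $\lambda f_s(k)$. If $k_{<s}=\omega_{<s}$, then $f_s(k)=k_s$. Lemma III.1 now gives the regret bound.

*Decomposition.* Fix $\omega$. Let $u(k)=|\{s:P_s\preceq k\}|$ and $v_s=u(P_s)$. Then $f_s(k)=1$ exactly when $u(k)\ge v_s$.

The underlying experts are the elements of the set $E$ of Lemma III.6, together with one *tag* for each $(j,e)\in[m_0]\times[b]$. Their number is at most
$$2bgL+5n+bm_0\le2bm+5n\le r.$$
The set $A_k$ consists of $F_{u(k)}$ and the tags $(j,w_j(k))$ for $j\le m_0$. It has $m$ elements.

In the preamble, tag $(j,e)$ puts mass $e/b$ on $(j,+)$ and the rest on $(j,-)$. Each element of $E$ is uniform on the $gL$ arms $(j,+)$ with $j>m_0$. Summing over $A_k$ gives the advice of expert $k$.

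In phase $s$, each tag is uniform on the $2m$ named arms, and $i\in E$ puts mass $(1\pm z_{v_s}(i))/(2m)$ on each arm $(j,\pm)$. By Lemma III.6, the total mass that $A_k$ puts on $(j,\pm)$ is
$$\frac12\pm\frac{g\,f_s(k)}{2m}=\frac{1\pm\lambda f_s(k)}2 .$$
This proves (1). ∎

## IV. Competing Without the Decomposition

We now show that the lower bounds are tight up to logarithmic factors. Algorithm 1 runs exponential weights over the convex hull of the advice histories,
$$\Theta_t=\mathrm{conv}\{(\xi^k(1),\dots,\xi^k(t)):k\in[N]\}.$$
We write its points as $\theta=(\theta(1),\dots,\theta(t))$ and use one of two priors $\nu_t$.

- The *counting prior* is the law of the history of a uniformly random expert.
- The *volume prior* is the uniform distribution on $\Theta_t$ within its affine hull.

Neither prior refers to a decomposition.

---

**Algorithm 1: Exponential weights on the advice hull**

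**Parameters:** $\eta>0$, $\gamma\ge0$, and a choice of prior.

**For** $t=1,\dots,T$:

1. Receive the advice, form $\nu_t$, and set $c_j(t)=\max_k\xi^k_j(t)$.
2. Set $\mu_t(d\theta)\propto\exp\big(-\eta\sum_{t'<t}\theta(t')\cdot\hat\ell(t')\big)\,\nu_t(d\theta)$.
3. Set $p(t)=\int\theta(t)\,d\mu_t$, and draw $U(t)$ by dependent rounding of $p(t)$ (Appendix A).
4. Set $\hat\ell_j(t)=\dfrac{1-x_j(t)}{p_j(t)+\gamma c_j(t)}$ for $j\in U(t)$, and $\hat\ell_j(t)=0$ otherwise.

---

**Theorem IV.1.** *Consider an $r$-decomposable instance with $N,T\ge2$. Define*
$$(V,B,D)=\begin{cases}(m^2+\kappa,\ \ln N,\ 0)&\text{for the counting prior,}\\(3m^2,\ r\ln T,\ m\sqrt{rT})&\text{for the volume prior, with }T\ge r.\end{cases}$$
*With $\gamma=0$ and $\eta=\sqrt{2B/(VT)}$, Algorithm 1 satisfies*
$$\mathbb ER(T)\le\sqrt{2VBT}+D.$$
*For $\delta\in(0,1)$, let $\iota=\ln(3/\delta)$. With $\gamma=\sqrt{\iota/(\kappa T)}$ and $\eta=\sqrt{2(B+\iota)/(VT)}$, it satisfies*
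$$R(T)\le\sqrt{2V(B+\iota)T}+D+(m+2\sqrt\kappa)\sqrt{\iota T}$$
*with probability at least $1-\delta$.*

*Proof.* See Appendix C. ∎

Combining this theorem with Section III gives the minimax rates.

**Corollary IV.1.** *There is a universal constant $c_0>0$ such that the following hold for $m\ge2$, $K\ge2m$ and $r\ge10m$.*

*(a) If $T\ge r$, then*
$$\frac{c_0}\Lambda\,m\sqrt{rT}\ \le\ \mathcal R\ \le\ 4m\sqrt{rT\ln T}.$$

*(b) If $T\ge\max\{\kappa,\,m\ln(r/m)\}$, then*
$$c_0\Big(\frac m\Lambda\sqrt{mT\ln\frac rm}+\sqrt{m\kappa T}\Big)\ \le\ \mathcal R_{\ne}\ \le\ \sqrt{2m(m^2+\kappa)T\ln\frac{er}m}.$$

*(c) If, in addition to the condition of (b), $K\le m^2\le r$, then $\mathcal R_{\ne}=\Theta\big(m^{3/2}\sqrt{T\ln r}\big)$.*

*Proof.* See Appendix C. ∎

**Remark IV.1.** For distinct experts and $r\ge K$, hiding the decomposition multiplies the minimax regret by $\tilde\Theta(1+m/\sqrt K)$. The guarantee of Exp4.MP can thus be recovered from the advice alone, up to logarithmic factors, exactly when $m=\tilde O(\sqrt K)$.

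## V. Concluding Remarks

We determined, up to logarithmic factors, the minimax regret of the MAB-MP problem with hidden underlying experts. When $K=O(m)$, the $\sqrt m$ improvement of [1] depends on being given the decomposition. Knowing that one exists does not suffice, even for deterministic, distinct experts with known linear features. When experts may coincide in hindsight, the regret grows as $m\sqrt{rT}$ for every $K\ge2m$.

Some gaps remain. The bounds in Corollary IV.1(a) differ by a factor of order $\Lambda\sqrt{\ln T}$, and our upper bounds assume an oblivious adversary. We also do not know the smallest $r$ for which Theorem III.2 holds, and we have not optimized its exponent.

## Appendix A

### A. Dependent Rounding

For $p\in\mathcal P$, dependent rounding [14] returns a random set $U$ of exactly $m$ arms such that
$$\Pr[j\in U]=p_j,\qquad\Pr[J\subseteq U]\le\prod_{j\in J}p_j\quad\text{for all }J\subseteq[K].\tag{4}$$

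### B. Two Facts from Convex Geometry

**Fact 1** (Rogers and Shephard [15]). *Let an affine map send a $d$-dimensional polytope $\Theta$ onto a $d'$-dimensional polytope $\Theta'$. The image of the uniform distribution on $\Theta$ has density at most $\binom d{d'}$ with respect to the uniform distribution on $\Theta'$.*

*Proof.* The cases $d'=0$ and $d'=d$ are immediate. Otherwise, the density $\psi$ is proportional to the volume of the fiber. Fix $x_0\in\Theta'$, and let $\rho(x)$ be the least $\rho\ge0$ with $x\in(1-\rho)x_0+\rho\Theta'$. By convexity, $\psi(x)\ge(1-\rho(x))^{d-d'}\psi(x_0)$. For uniform $x$, we have $\Pr[\rho(x)\le\rho]=\rho^{d'}$. Hence
$$1=\mathbb E\psi\ge\psi(x_0)\int_0^1(1-\rho)^{d-d'}d'\rho^{d'-1}\,d\rho=\psi(x_0)\Big/\binom d{d'}.\qquad∎$$

**Fact 2.** *If $X\ge0$ is a linear function of a log-concave random vector, then $\mathbb EX^2\le2(\mathbb EX)^2$.*

*Proof.* By Prékopa's theorem [16], the function $G(x)=\Pr[X\ge x]$ is log-concave. Since $G(0)=1$, we get $G(x+y)\le G(x)G(y)$ for $x,y\ge0$. Integrating over $x,y\ge0$ gives $\mathbb EX^2/2\le(\mathbb EX)^2$. ∎

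## Appendix B

**Proof of Lemma III.3.** Choose all values of all the maps independently and uniformly from $[q]$. For a fixed pair $k,k'$, each cell $(s,j)$ is a collision with probability at most $1/q$. These events are independent, since different cells involve different maps or strings of different lengths. The probability of at least $m$ collisions is therefore at most
$$\binom{nm}mq^{-m}\le\Big(\frac{en}q\Big)^m<4^{-am}=4^{-n}.$$
A union bound over the $4^n$ pairs completes the proof. ∎

**Proof of Lemma III.4.** Suppose that $M\le m$ marks occupy $M'$ rows. There are $m-M'\ge M-M'$ unmarked rows. We can therefore assign $c-1$ unmarked rows to each row with $c\ge2$ marks, without using any row twice. Every row outside these groups has at most one mark, and we give it a constant walk.

Consider a row $j_0$ with $c\ge2$ marks and its assigned rows $j_1,\dots,j_{c-1}$. Cut $[n]$ into consecutive intervals $I_0,\dots,I_{c-1}$, each containing exactly one mark of row $j_0$. For $0\le i\le c-1$, walk $i$ stays in row $j_i$ before $I_i$, in row $j_0$ during $I_i$, and in row $j_{i+1}$ after $I_i$. The first part is empty for $i=0$, and the last part is empty for $i=c-1$.

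Each walk changes rows at most twice and visits one mark. During $I_l$, the walks $i<l$ occupy $j_1,\dots,j_l$, walk $l$ occupies $j_0$, and the walks $i>l$ occupy $j_{l+1},\dots,j_{c-1}$. So every cell of the group is visited exactly once. ∎

**Proof of Lemma III.6.** Let $H\in\{-1,1\}^{g\times g}$ be a Sylvester–Hadamard matrix, so that $HH^\top=gI$. We index its rows by $0,\dots,g-1$ and its columns by $[g]$.

For $u\in\{0,\dots,n\}$, define the digits
$$u_l=\lfloor u/b^{l-1}\rfloor\bmod b\quad(1\le l<L),\qquad u_L=\lfloor u/b^{L-1}\rfloor.$$
For $l<L$, write $\lfloor u/b^l\rfloor=gQ_l(u)+\rho_l(u)$ with $0\le\rho_l(u)<g$. The pair $(Q_l(u),\rho_l(u))$ encodes the digits of $u$ above position $l$. Let $\mathrm{sgn}_l$ be the sign function, with $\mathrm{sgn}_1(0)=1$ and $\mathrm{sgn}_l(0)=0$ for $l>1$.

The set $E$ has $L$ levels.

*Levels $l<L$.* The elements are the tuples $(l,Q,e,\alpha,\epsilon)$, where $Q$ and $e$ are integers with $0\le Q\le n/(gb^l)$ and $0\le e<b$, and where $\alpha\in[g]$ and $\epsilon=\pm1$. The set $F_u$ contains the $g$ elements
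$$\big(l,\,Q_l(u),\,u_l,\,\alpha,\,H_{\rho_l(u),\alpha}\big),\qquad\alpha\in[g].$$
We set
$$z_v(l,Q,e,\alpha,\epsilon)=\mathbf 1\{Q=Q_l(v)\}\;\epsilon\,H_{\rho_l(v),\alpha}\;\mathrm{sgn}_l(e-v_l).$$

*Level $L$.* The elements are the tuples $(L,e,\alpha)$, where $e$ is an integer with $0\le e\le n/b^{L-1}$ and $\alpha\in[g]$. The set $F_u$ contains $(L,u_L,\alpha)$ for all $\alpha$. We set $z_v(L,e,\alpha)=\mathrm{sgn}_L(e-v_L)$.

Thus $|F_u|=gL$. Level $l<L$ has at most $2bg+2nb^{1-l}$ elements. Level $L$ has at most $g+n$ elements, because $g\le b^{L-1}$. Summing over the levels gives $|E|\le2bgL+5n$.

By the orthogonality of the rows of $H$, level $l$ contributes
$$g\cdot\mathbf 1\{u\text{ and }v\text{ agree in all digits above }l\}\cdot\mathrm{sgn}_l(u_l-v_l)$$
to $\sum_{i\in F_u}z_v(i)$. If $u\ne v$, only the highest digit in which they differ contributes, and it gives $g\,\mathrm{sgn}(u-v)$. If $u=v$, only level $1$ contributes, and it gives $g$. ∎

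## Appendix C

**Proof of Theorem IV.1.** Let $\ell_j(t)=1-x_j(t)$, and let $\mathbb E_t$ denote expectation given the rounds before $t$. An arm with $c_j(t)=0$ has $\theta_j(t)=0$ on all of $\Theta_t$, so we omit it from the sums of round $t$. Every other arm has $p_j(t)>0$. By (1), $c_j(t)\le\min\{1,\sum_i\zeta^i_j(t)\}$, and hence
$$\sum_jc_j(t)\le\kappa.\tag{5}$$

*One round.* We drop the argument $t$ where it is clear. By (4),
$$\mathbb E_t(\theta(t)\cdot\hat\ell)^2\le m^2+\sum_j\frac{\theta_j(t)^2}{p_j}.$$
For the counting prior, we use $\int\theta_j(t)^2d\mu_t\le c_jp_j$ and (5). For the volume prior, $\mu_t$ is log-concave, so Fact 2 gives $\int\theta_j(t)^2d\mu_t\le2p_j^2$. In both cases,
$$\mathbb E_t\int(\theta(t)\cdot\hat\ell)^2d\mu_t\le V.$$
By (5), we also have
$$\mathbb E_t[p\cdot\hat\ell]=\sum_j\frac{p_j^2\ell_j}{p_j+\gamma c_j}\ge p\cdot\ell-\gamma\kappa.$$
Let $Y_t=\int e^{-\eta\theta(t)\cdot\hat\ell(t)}d\mu_t$. Since $e^{-z}\le1-z+z^2/2$ for $z\ge0$,
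$$\mathbb E_tY_t\le\exp\big(-\eta\,p(t)\cdot\ell(t)+\eta\gamma\kappa+\eta^2V/2\big).\tag{6}$$

*The potential.* Let $Z_0=1$ and
$$Z_t=\int\exp\Big(-\eta\sum_{t'\le t}\theta(t')\cdot\hat\ell(t')\Big)d\nu_t.$$
Deleting the last block of coordinates maps $\Theta_t$ onto $\Theta_{t-1}$, where $\Theta_0$ is a point. It maps $\nu_t$ to a measure that is at most $\beta_t\nu_{t-1}$. Here $\beta_t=1$ for the counting prior. For the volume prior, Fact 1 allows $\beta_t=\binom{d_t}{d_{t-1}}$, where $d_t=\dim\Theta_t$. It follows that
$$Z_t\le\beta_tZ_{t-1}Y_t.\tag{7}$$
By (1), $d_T\le r$. So for the volume prior, $\prod_t\beta_t\le d_T!\le r^r$.

*The comparator.* Let $\theta^*$ be the history of a best expert. For the counting prior, let $C=\{\theta^*\}$. For the volume prior, let $C=(1-\varepsilon)\theta^*+\varepsilon\Theta_T$ with $\varepsilon=\sqrt{r/T}$, so that $\nu_T(C)\ge\varepsilon^r$. Since $r/\varepsilon\le T$, both cases give
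$$\sum_t\ln\beta_t-\ln\nu_T(C)\le B.$$
Let $\bar\theta$ be the mean of $\nu_T$ conditioned on $C$. This point is not random, and its total loss exceeds that of $\theta^*$ by at most $D$. Jensen's inequality gives $\ln Z_T\ge\ln\nu_T(C)-\eta\sum_t\bar\theta(t)\cdot\hat\ell(t)$. Together with (7), this yields
$$-\sum_t\ln Y_t\le B+\eta\sum_t\bar\theta(t)\cdot\hat\ell(t).\tag{8}$$

*Expected regret.* For $\gamma=0$, the estimate $\bar\theta(t)\cdot\hat\ell(t)$ is unbiased. We take expectations in (8) and use $\mathbb E_t\ln Y_t\le\ln\mathbb E_tY_t$ with (6). This gives $\mathbb ER(T)\le B/\eta+\eta VT/2+D$, which is the first claim.

*High probability.* Let $z_j=\gamma\bar\theta_j(t)\ell_j/p_j$. For $j\in U(t)$, the inequality $\bar\theta_j(t)\ell_j\le c_j$ gives
$$\gamma\bar\theta_j(t)\hat\ell_j\le\frac{z_j}{1+z_j}\le\ln(1+z_j).$$
Expanding the product below and applying (4), we get
$$\mathbb E_te^{\gamma\bar\theta(t)\cdot\hat\ell}\le\mathbb E_t\prod_{j\in U(t)}(1+z_j)\le\prod_j(1+p_jz_j)\le e^{\gamma\bar\theta(t)\cdot\ell}.\tag{9}$$

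Each of the following inequalities fails with probability at most $\delta/3$:
$$\sum_t\ln Y_t\le-\eta\sum_tp(t)\cdot\ell(t)+\eta\gamma\kappa T+\frac{\eta^2VT}2+\iota,$$
$$\sum_t\bar\theta(t)\cdot\hat\ell(t)\le\sum_t\bar\theta(t)\cdot\ell(t)+\frac\iota\gamma,$$
$$\sum_t\sum_{j\in U(t)}\ell_j(t)\le\sum_tp(t)\cdot\ell(t)+m\sqrt{\iota T}.$$
The first two follow from Markov's inequality for the supermartingales given by (6) and (9). The third is the Hoeffding–Azuma inequality for variables in $[0,m]$. When all three hold, (8) gives
$$R(T)\le\frac{B+\iota}\eta+\frac{\eta VT}2+\gamma\kappa T+\frac\iota\gamma+m\sqrt{\iota T}+D.$$
Substituting $\eta$ and $\gamma$ proves the second claim. ∎

**Proof of Corollary IV.1.** For (a), use Theorem III.5 with $n=\lfloor r/10\rfloor$, and Theorem IV.1 with the volume prior.

For the upper bound in (b), use the counting prior and $\ln N\le\ln\binom rm\le m\ln(er/m)$.

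For the first term of the lower bound in (b), use Theorem III.5 with
$$n=\min\Big\{\lfloor r/10\rfloor,\ \lfloor T/2\rfloor,\ \lfloor m/2\rfloor\big\lfloor\log_2\lfloor r/(4m)\rfloor\big\rfloor\Big\}.$$
Each of the three entries is a positive integer of order at least $m\ln(r/m)$.

If $\kappa<8m$, the second term is at most a constant times the first, because $\Lambda\le1+\ln m\le2\sqrt m$. Otherwise, let $K'=m\lfloor\kappa/m\rfloor\ge\kappa/2$. By [4, Theorem 2], selecting $m$ of $K'$ arms under semi-bandit feedback has minimax regret at least $\sqrt{mK'T}/(16\sqrt2)$, provided that $K'/m\ge8$ is an integer and $T\ge\max\{m,K'/m\}$. These conditions hold here.

We embed that problem by taking the $m$-element subsets of $[K']$ as constant experts and giving all other arms gain zero. These experts are distinct, and they decompose into $K'\le r$ unit vectors. The extra arms cannot help the learner, since they reveal nothing and can be replaced by unused arms of $[K']$. The larger of the two lower bounds is at least their average, which proves (b).

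Part (c) follows from (b), since then $\Lambda\le2$, $\kappa\le m^2$ and $\ln(r/m)\ge\frac12\ln r$. ∎
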